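# PERCEPTRON LEARNING IN HARMONIC GRAMMAR ON RANDOM SPARSE TABLEAUX

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri has constructed data on which the Perceptron, the standard error-driven learner for HG, is exponentially slower than the OT learner. This paper shows that no special construction is needed. Take about $m$ random two-candidate tableaux over $n$ constraints, all with the same fixed pattern of violation differences. Let a fixed ranking choose the winners, start from null weights, and put $c=m/n$. The first result is a dichotomy. If the pattern is a symmetric one-against-one trade-off, the Perceptron makes $O(n^3)$ errors. For every other pattern it makes $\exp\Omega(\min\{\sqrt c,n\})$ errors as $c\to\infty$. The second result is sharp and concerns the truncated Perceptron on one-against-two trade-offs. Its number of errors is polynomial while $c=O(\ln n\ln\ln n)$. Beyond that order it is $16^{(1+o(1))c/\ln c}$ up to $c=\sqrt n$, and $\exp\Theta(\min\{c/\ln c,m^{1/3}\})$ afterwards. The bounds hold with high probability over the tableaux, for every order of presentation, and with or without bounded evaluation noise. The OT learner makes at most $n(n-1)/2$ errors on the same data.

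**Contents**

1. Introduction
2. The number of errors is nearly determined by the size of the weights
3. Every trade-off but the symmetric one makes the Perceptron slow on enough random data
4. The slowdown can be computed sharply for one-against-two trade-offs
5. Conclusions

Appendix A. Proof of theorem 1
Appendix B. Proof of theorem 2
Appendix C. Proofs of theorems 3 and 4

## 1. Introduction

An error-driven learner revises its grammar only when the grammar fails on the datum at hand, so its cost is the number of failures. In Optimality Theory (OT; Prince and Smolensky 2004), constraint demotion learns from data consistent with any ranking of $n$ constraints with at most $n(n-1)/2$ errors (Tesar and Smolensky 1998). In Harmonic Grammar (HG), the usual learner is the Perceptron (Boersma and Pater 2016). Magri (ms., 2015, 2016) proves convergence for a *truncated* variant that keeps the weights non-negative, and argues that neither variant is efficient. In the manuscript's counterexample, simulations with ten constraints produce millions of errors.

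That counterexample is a long chain in which each constraint is carefully balanced against the next few. Magri closes by allowing that all such cases may be unrealistic, so that assumptions on the constraint set might restore efficiency. Results from Machine Learning encourage this hope. The Perceptron learns quickly from uniformly distributed examples (Baum 1990), and it is polynomial with high probability once the data are perturbed by Gaussian noise (Blum and Dunagan 2002). This paper tests the hope on data that are both *sparse* and *undesigned*: each competition involves a few constraints, and those constraints are picked at random.

Section 2 observes that the number of errors is fixed, up to a factor depending on the radius and the noise, by the size of the smallest adequate weights. Section 3 shows that random sparse data force huge weights, except for one kind of trade-off. Section 4 locates the transition from polynomial to superpolynomial learning in the simplest remaining case with binary constraints. It also computes the exponent, including its leading constant over a wide range.

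It is classical that large weights slow the Perceptron down (Minsky and Papert 1969). Worst-case weights are well studied, for all Boolean inputs (Håstad 1994) and for sparse ones (Long and Servedio 2014). In phonology, Legendre, Sorace, and Smolensky (2006) discuss the exponentially spaced weights needed for Berber syllabification. Those arguments can select whichever inequalities form a suitable chain. Here only a random, typically vanishing, fraction of the inequalities is available. I know of no earlier determination of the weights that such a sample requires.

The body of the paper states and explains the results. Complete proofs are in the appendices.

## 2. The number of errors is nearly determined by the size of the weights

### 2.1. The learners

A winner/loser pair is summarized by its *elementary weighting condition* (EWC). This is the integer vector $\mathbf a$ whose $i$th entry is the loser's violations of constraint $i$ minus the winner's. Weights $\boldsymbol\theta$ are *consistent* with $\mathbf a$ if $\langle\boldsymbol\theta,\mathbf a\rangle>0$. The *radius* of a finite set $\mathbf A$ of EWCs is $\rho=\max_{\mathbf a\in\mathbf A}\|\mathbf a\|$.

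The learner starts from $\boldsymbol\theta=\mathbf 0$ and receives EWCs from $\mathbf A$ in any order, with repetitions. It makes an error on $\mathbf a$ if $\langle\boldsymbol\theta+\boldsymbol\xi,\mathbf a\rangle\le0$, where the current noise vector satisfies $|\xi_i|\le\Delta$. The deterministic learner has $\Delta=0$. After an error it applies one of two rules.

(1) a. Original Perceptron: $\theta_i\leftarrow\theta_i+a_i$
  b. Truncated Perceptron: $\theta_i\leftarrow\max\{\theta_i+a_i,0\}$

I call a run *complete* if it ends with weights consistent with all of $\mathbf A$.

### 2.2. A two-sided error-bound

Call $\boldsymbol\theta$ a *solution* if $\langle\boldsymbol\theta,\mathbf a\rangle\ge1$ for every $\mathbf a\in\mathbf A$. Let $N$ be the smallest norm of a solution, which is the inverse of the margin. Let $N_+\ge N$ be the smallest norm of a non-negative solution.

**Theorem 1.** *Let $\mathbf A$ be a finite non-empty set of integer EWCs with a non-negative solution, and let $\kappa=(1+2\Delta)\rho^2$. Every run of the truncated Perceptron makes at most $\kappa N_+^2$ errors. Every complete run makes at least $N_+^2/\kappa$ errors. The same holds for the original Perceptron with $N$ in place of $N_+$.* ■

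This is a tool, and I claim no novelty for its method. The upper bound is Novikoff's (1962) argument; for sign-constrained weights see Amit, Wong, and Campbell (1989) and Magri (2015). The lower bound adds only the fact that the weights are integers.

The theorem does supply the best-case bound for the truncated rule that Magri (ms., footnote 8) lacks. Write $x_i=\theta_i-\theta_{i+1}$. The solutions of his counterexample are then defined by (2).

(2) $x_{n-1}\ge1,\qquad x_{n-2}\ge x_{n-1}+1,\qquad x_i\ge2x_{i+1}+x_{i+2}+1\quad(i\le n-3)$

Both $N$ and $N_+$ are therefore of order $(1+\sqrt2)^n$. For fixed $\Delta$, every complete run makes $\Theta((3+2\sqrt2)^n)$ errors. The base is about 5.83, close to the growth between $n=9$ and $n=10$ in his simulations.

### 2.3. Summary

When the radius and the noise are bounded, the best and worst orders of presentation differ by only a constant factor. It remains to find out how large the weights must be.

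## 3. Every trade-off but the symmetric one makes the Perceptron slow on enough random data

### 3.1. Random sparse tableaux

A *shape* is a list $\mathbf s=(s_1,\dots,s_d)$ of non-zero integers containing both signs. A two-candidate tableau has shape $\mathbf s$ if its non-zero violation differences are the entries of $\mathbf s$ or those of $-\mathbf s$, in any arrangement. The shapes $(a,-a)$ are *symmetric one-against-one*.

Number the constraints so that the target ranking has $n$ on top and $1$ at the bottom. This ranking picks the winner of every tableau. In the resulting EWC, the largest index with a non-zero entry is called the *top*, and that entry is positive.

(3) *The random model.* Fix a shape. Include each tableau of that shape independently with probability $p=p(n)$. Let $\mathbf A$ be the resulting set of EWCs, let $m$ be its expected size, and let $c=m/n$.

The shape and $\Delta$ stay fixed as $n$ grows. *With high probability* (w.h.p.) means with probability tending to 1 over the choice of $\mathbf A$.

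### 3.2. The dichotomy

**Theorem 2.** *Consider the model (3) and either rule in (1).*

**(I)** *If the shape is symmetric one-against-one, every run makes $O(n^3)$ errors.*

**(II)** *For every other shape there is a $\delta>0$ such that, if $c\to\infty$, then w.h.p. every complete run satisfies*

(4) $\text{number of errors}\ \ge\ \exp\big(\delta\min\{\sqrt c,\,n\}\big)$. ■

The bound is superpolynomial as soon as $m$ grows faster than $n\ln^2n$. Adding further data to $\mathbf A$ cannot weaken it, since that only removes solutions.

The proof cuts the ranking into blocks and looks at the median weight of each block. Whichever half of a block is made light, the sample has an EWC that pits this half against the heavy half of the block below. For most blocks, it also has one that forces the medians apart by a constant factor.

### 3.3. Summary

Pater (2009) emphasizes that HG departs from OT only through asymmetric trade-offs. In the random model, a similar distinction governs efficiency. Even the balanced two-against-two shape $(1,1,-1,-1)$ falls on the slow side.

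## 4. The slowdown can be computed sharply for one-against-two trade-offs

### 4.1. The threshold and the exponent

Consider the shape $(1,-1,-1)$. As a schematic example, give each of $n$ accented morphemes its own faithfulness constraint, and forbid adjacent accents. A three-morpheme word then keeps either its middle accent or its two outer ones. A random vocabulary of such words, with these two candidates each, is an instance of (3).

**Theorem 3.** *Consider the model (3) with shape $(1,-1,-1)$ and the truncated Perceptron. W.h.p. the number $T$ of errors in every complete run satisfies the following.*

**(I)** *If $c=O(\ln n\ln\ln n)$, then $T\le n^{O(1)}$.*

**(II)** *If $c/(\ln n\ln\ln n)\to\infty$ and $c\le\sqrt n$, then*

(5) $T=16^{(1+o(1))\,c/\ln c}$.

**(III)** *If $c>\sqrt n$, then*

(6) $T=\exp\Theta\big(\min\{c/\ln c,\ m^{1/3}\}\big)$. ■

Both (5) and (6) are superpolynomial. The threshold for efficiency therefore lies at order $n\ln n\ln\ln n$ tableaux, out of roughly $n^3/2$ possible ones.

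Here is where (5) comes from. Suppose most constraints in a short stretch of the ranking are known to weigh at least $w$. Occasionally a slightly higher constraint must beat two of them at once, and so weighs at least $2w$. Such constraints are rare, a fraction of roughly $1/c$.

But every constraint that must beat one of them inherits almost the same bound, and passes it on. The doubled bound thus spreads upward like an epidemic. Near position $i$, it takes about $\ln c/(2pi)$ further positions to become typical, and then it can double again.

The whole ranking has room for about $pn^2/\ln c\approx2c/\ln c$ doublings. Theorem 1 squares the resulting weight, which gives the base 16.

### 4.2. Discussion

In Magri's counterexample, the HG and OT typologies coincide. That feature does not carry over.

**Theorem 4.** *In the model (3) with shape $(1,-1,-1)$, if $c\ge3\ln n$, then w.h.p. the HG typology of the sampled tableaux contains a language that the OT typology lacks.* ■

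Since $3\ln n$ is below the threshold of theorem 3, the typologies separate before the learner becomes superpolynomially slow.

### 4.3. Summary

For random one-against-two tableaux, the slowdown is typical above a nearly linear number of tableaux. Its combination with identical typologies is not typical at any density.

## 5. Conclusions

Magri's negative result extends from one designed family to almost all sufficiently large sparse data sets of almost any shape, under every order of presentation. An efficiency guarantee for the Perceptron therefore cannot rest only on the constraints being binary, on each competition involving few of them, or on the data being free of design.

The lower bounds concern the weights themselves. They remain superpolynomial for any learner whose weights are non-negative integers, start at polynomial size, and change by a polynomial amount per error. They do not cover multiplicative rules.

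There are three further limits. The target is a strict ranking, so nothing is claimed about targets with small weights. The sharp exponent is obtained only for one shape and for non-negative weights. And the results are asymptotic statements about a random model, from which attested constraint sets may differ systematically.

## Appendix A. Proof of theorem 1

Suppose an error on $\mathbf a$ takes $\boldsymbol\theta$ to $\boldsymbol\theta'$. Since $\mathbf a$ has integer entries, $\langle\boldsymbol\theta,\mathbf a\rangle\le\Delta\sum_i|a_i|\le\Delta\rho^2$. Truncation cannot increase the norm, so

(7) $\|\boldsymbol\theta'\|^2\le\|\boldsymbol\theta+\mathbf a\|^2\le\|\boldsymbol\theta\|^2+\kappa$.

After $T$ errors, therefore, $\|\boldsymbol\theta\|^2\le\kappa T$. The final weights of a complete truncated run are consistent, non-negative integers. They thus form a non-negative solution, and $N_+^2\le\kappa T$.

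Now let $\boldsymbol\theta^*$ be a non-negative solution of norm $N_+$. Truncation only raises coordinates, so each error increases $\langle\boldsymbol\theta^*,\boldsymbol\theta\rangle$ by at least 1. By Cauchy–Schwarz, $T\le N_+\sqrt{\kappa T}$, which is the upper bound. For the original rule, omit truncation and non-negativity. □

## Appendix B. Proof of theorem 2

For claim (I), $\theta_i=i$ is a solution of squared norm at most $n^3$, and theorem 1 applies.

For claim (II), the radius is constant, so it suffices to bound the norm of every solution from below. Negative weights are allowed. Order the shape so that $s_1=\alpha>0$ and $s_2=-\beta<0$.

### B.1. The sample contains enough links

Let $K=\lfloor\delta_0\min\{\sqrt c,n\}\rfloor$, for a constant $\delta_0\le1/8$ chosen below. Let $B_0$ consist of the lowest $2\lfloor n/4\rfloor$ constraints. Above it, take consecutive blocks $B_1,\dots,B_K$ of size $2h$, where $h=\lfloor n/(4K)\rfloor\ge2$. A *splitting* divides every block into two halves, called *light* and *heavy*. There are at most $2^n$ splittings.

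Fix a splitting, an index $b\ge1$ and a sign $\sigma$. A *link* for $(b,\sigma)$ is an EWC that places the entries of $\sigma\mathbf s$ on distinct constraints as follows:

- Of the first two entries, the positive one is in the light half of $B_b$ and the negative one is in the heavy half of $B_{b-1}$.
- The other positive entries are in the light half of $B_0$.
- The other negative entries are in the heavy half of $B_0$.

If $d\ge3$, a *strong link* for $b$ is defined in the same way, using the sign with $\sigma s_3<0$, except that the third entry also goes in the heavy half of $B_{b-1}$. All these vectors have a positive top entry, so each lies in $\mathbf A$ with probability $p$.

For some $\eta>0$ depending only on $d$, and for large $n$, there are at least $\eta n^d/K^2$ links for each $(b,\sigma)$. There are at least $\eta n^d/K^3$ strong links for each $b$. Also $p\ge m/n^d$.

Hence $\mathbf A$ misses all links for a given $(b,\sigma)$ with probability at most $e^{-\eta m/K^2}$. Strong links for different $b$ are distinct. So $\mathbf A$ misses all strong links for at least $K/2$ values of $b$ with probability at most $2^Ke^{-\eta m/(2K^2)}$.

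Since $m/K^2\ge n/\delta_0^2$, the probability that either failure occurs for some splitting is at most

(8) $2^n(2K+2^K)\,e^{-\eta n/(2\delta_0^2)}$.

Choose $\delta_0$ so that (8) tends to 0, and assume from now on that neither failure occurs.

### B.2. The links force large weights

Let $\boldsymbol\theta$ be a solution. Split each block by weight, and let $\mu_b$ be the largest weight in the light half of $B_b$. In a link $\mathbf a$, replacing each weight by its block's $\mu$ cannot decrease $\langle\boldsymbol\theta,\mathbf a\rangle$. With $S=s_3+\dots+s_d$, the links for the two signs give

(9) $\alpha\mu_b-\beta\mu_{b-1}+S\mu_0\ge1,\qquad\beta\mu_b-\alpha\mu_{b-1}-S\mu_0\ge1$.

*Case $d\ge3$.* Put $D_b=\mu_b-\mu_0$ and $\gamma=\alpha+\beta$. Adding the inequalities (9) gives $\gamma(D_b-D_{b-1})\ge2$. So $D_b$ increases and $D_1\ge2/\gamma$.

A strong link yields one of the inequalities (9) with the additional term $-|s_3|D_{b-1}$ on its left side. Adding the other inequality then gives $D_b\ge(1+1/\gamma)D_{b-1}$. This happens for at least $K/2-1$ values $b\ge2$. Hence $\|\boldsymbol\theta\|\ge D_K/2=e^{\Omega(K)}$.

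*Case $d=2$.* Here $S=0$ and $\alpha\ne\beta$. By symmetry assume $\omega=\beta/\alpha>1$. Then (9) reads

(10) $\mu_b\ge\omega\mu_{b-1}+1/\alpha,\qquad-\mu_{b-1}\ge\omega(-\mu_b)+1/\alpha$.

If $\mu_{\lfloor K/2\rfloor}\ge0$, iterate the first inequality upward. Otherwise iterate the second downward. Either way $\|\boldsymbol\theta\|=e^{\Omega(K)}$. Since $K\to\infty$, theorem 1 gives (4). □

## Appendix C. Proofs of theorems 3 and 4

The shape is now $(1,-1,-1)$. Let $\mathbf e_i$ be the $i$th unit vector. For distinct $j,k<i$, the possible EWCs with top $i$ are of two kinds.

(11) a. *gangs*: $\mathbf e_i-\mathbf e_j-\mathbf e_k$
  b. *assisted* EWCs: $\mathbf e_i+\mathbf e_k-\mathbf e_j$

Thus $m=3p\binom n3$ and $2c\le pn^2=(2+o(1))c$. EWCs with different tops are sampled independently. By theorem 1, it suffices to estimate $N_+$.

### C.1. Upper bounds on the weights

Call a vector $\mathbf u$ with all $u_i\ge1$ *adequate* if it satisfies $u_i\ge u_j+u_k$ for each gang in $\mathbf A$, and $u_i\ge u_j$ for each assisted EWC in $\mathbf A$. If $\mathbf u$ is adequate, then $\theta_i=iu_i$ is a solution. Indeed, each scalar product with top $i$ is at least $iu_i-(i-1)u_i\ge1$. Hence $N_+\le n^{3/2}\max_iu_i$.

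**Lemma 1.** *If $c\to\infty$ and $c\le n^{2/3}$, then w.h.p. $\log_2N_+\le(2+o(1))\,c/\ln c+O(\ln n)$.* ■

*Proof.* Define $u_1,u_2,\dots$ in turn, each as small as adequacy permits. I bound a high moment of $u_i$. Put

(12) $\varepsilon=\dfrac1{\ln c},\qquad\nu=\log_2\dfrac c{\ln^4c},\qquad\lambda=\dfrac{\varepsilon pn}{2\nu}$.

For large $n$ we have $\nu\ge1$ and $\varepsilon pn\le1$. We also have $2^\nu/\lambda\le\varepsilon n$, because $2\nu2^\nu\le2c/\ln^2c\le\varepsilon^2pn^2$. Define

(13) $\beta_i=p(2i+\varepsilon n),\qquad F_i=\dfrac{\beta_i}{\beta_1}\displaystyle\prod_{j<i}(1+\beta_j),\qquad f_i=F_i^{1/\nu}$.

Telescoping gives $\beta_i\sum_{j<i}F_j=F_i-\beta_i/\beta_1\le F_i-1$. Furthermore $F_{i+1}/F_i\ge1+\varepsilon pn\ge e^{\varepsilon pn/2}$. So $f_{i+1}/f_i\ge1+\lambda$, and $\sum_{k<j}f_k/f_j\le1/\lambda$. By convexity, $(1+x)^\nu\le1+2^\nu x$ on $[0,1]$. Therefore

(14) $\displaystyle\sum_{k<j}(f_j+f_k)^\nu\le F_j\,(j+2^\nu/\lambda)\le F_j\,(j+\varepsilon n)$.

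I claim that $\mathbb E\,u_i^\nu\le F_i$, by induction on $i$. Bound the maximum that defines $u_i^\nu$ by a sum. The EWCs with top $i$ are independent of $u_1,\dots,u_{i-1}$. Minkowski's inequality gives $\mathbb E(u_j+u_k)^\nu\le(f_j+f_k)^\nu$. Hence

(15) $\displaystyle\mathbb E\,u_i^\nu\le1+p\sum_{k<j<i}(f_j+f_k)^\nu+pi\sum_{j<i}F_j\le1+\beta_i\sum_{j<i}F_j\le F_i$.

By Markov's inequality, $\max_iu_i^\nu\le n^2F_n$ with probability at least $1-1/n$. Finally, $\ln F_n\le\ln(3/\varepsilon)+(1+\varepsilon)pn^2=(2+o(1))c$, while $\nu\ln2=(1-o(1))\ln c$. □

**Lemma 2.** *If $m\to\infty$, then w.h.p. $\ln N_+=O(m^{1/3}+\ln n)$.* ■

*Proof.* Put $\lambda=p^{1/3}$. Call a gang *tight* if $e^{\lambda j}+e^{\lambda k}>e^{\lambda i}$. Let $G_i$ count the tight gangs in $\mathbf A$ with top at most $i$. The increasing vector $u_i=2^{G_i}e^{\lambda i}$ is adequate, since it at least doubles at the top of each tight gang.

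The offsets $(i-j,i-k)$ of a tight gang lie in the region $\{x,y>0:e^{-\lambda x}+e^{-\lambda y}>1\}$. This region is closed downward, so its number of lattice points is at most its area. That area is $\lambda^{-2}\int_0^\infty-\ln(1-e^{-x})\,dx<2/\lambda^2$.

So $G_n$ is binomial with mean at most $2pn/\lambda^2=2\lambda n$. By Chebyshev's inequality, $G_n\le4\lambda n$ w.h.p. The lemma follows because $\lambda n=\Theta(m^{1/3})$. □

### C.2. How a lower bound spreads

The next lemma concerns the birth process familiar from reachability in random acyclic graphs (Barak and Erdős 1984; Simon, Crippa, and Collenberg 1993).

**Lemma 3.** *A set initially has $x_0\ge2$ members, and new items are examined one at a time. Suppose that, given the past, an item fails to join a set of size $x$ with probability at most $e^{-rx}$, where $r>0$. Then any given item after the first $t$ fails to join with probability at most $e^{-rt}/(r(x_0-1))$.* ■

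*Proof.* Put $q=e^{-r}$ and $\phi(x)=q^x/(1-q^{x-1})$ for $x\ge2$. The function $\phi$ decreases, and $q^x\le\phi(x)\le1/(r(x-1))$. Direct computation gives

(16) $q^x\phi(x)+(1-q^x)\,\phi(x+1)=q\,\phi(x)$.

So the size $X_t$ after $t$ items satisfies $\mathbb E\,\phi(X_t)\le q^t\phi(x_0)$. A later item fails with probability at most $\mathbb E\,q^{X_t}\le\mathbb E\,\phi(X_t)$. □

Fix a *base* $b$, and take $i>b$ and $j<i$.

- There is a *firm arc* from $i$ to $j$ if $\mathbf A$ contains (11a) for some $k\le b$. Every non-negative solution then has $\theta_i\ge\theta_j$.
- There is a *loose arc* from $i$ to $j$ if $\mathbf A$ contains (11a) or (11b) for some $k\le b$. Every non-negative solution then has $\theta_i\ge\theta_j-\max_{k\le b}\theta_k$.

**Lemma 4.** *Fix $0<\varepsilon<1$ and let $c\to\infty$. There is an integer $g=O(1+n\ln n/c)$ such that, w.h.p., every non-negative solution has $\theta_i\ge\theta_j$ whenever $b\ge\varepsilon n$, $j\le b$ and $i>b+g$.* ■

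*Proof.* Put $r=p(\varepsilon n-1)$, $t=\lceil5\ln n/r\rceil$ and $g=2t$. For large $n$, $r\ge1/n$.

Fix $b,j,i$. Start with the set $\{j\}$ and examine $b+1,b+2,\dots$ in turn. A constraint joins if it has a firm arc, with base $b$, to a member. Different members offer disjoint families of at least $b-1$ gangs each. So the failure probability at size $x$ is at most $e^{-rx}$.

The first $t$ items all fail with probability at most $n^{-5}$. Otherwise lemma 3 applies from that point on, and $i$ fails with probability at most $n^{-5}/r\le n^{-4}$. A union bound over at most $n^3$ triples finishes the proof. □

### C.3. How a lower bound doubles

**Lemma 5.** *Fix $0<\varepsilon\le1/4$, and let $c\to\infty$ with $c\le\sqrt n$. Fix a base $b\ge\varepsilon n$ and an interval $I$ of $\Omega(n)$ constraints above $b$. Use either firm arcs with $r=pb$, or loose arcs with $r=2pb$.*

*W.h.p. the following holds for every $w>0$ and every $\psi:I\to[w,\infty)$. If $\psi_i\ge\psi_j$ for each arc within $I$, and $\psi_i\ge\psi_j+\psi_k$ for each gang of $\mathbf A$ within $I$, then*

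(17) $\max_I\psi\ \ge\ w\cdot2^{(1-3\varepsilon)\,r|I|/\ln c}$. ■

*Proof.* Put $\ell=\lceil\varepsilon\ln c/r\rceil$ and $t=\lceil(1+\varepsilon)\ln c/r\rceil$. Since $r=\Theta(c/n)$ and $c\le\sqrt n$,

(18) $p\ell^2=\Theta(\ln^2c/c)\to0,\qquad p\ell^3=\Theta(n\ln^3c/c^2)\to\infty$.

Let $H$ be the first $\ell$ constraints of $I$. Divide the rest into *rounds*, discarding any remainder. Each round consists of a first window of length $\ell$, a corridor of length $t$, and a last window of length $\ell$. The number of rounds is

(19) $R=(1-o(1))\,\dfrac{r|I|}{(1+3\varepsilon)\ln c}=\Theta(c/\ln c)$.

Each round replaces $H$ by a subset of its last window of size at least $\ell/2$. These sets depend on $\mathbf A$ but not on $\psi$. The probabilities below are conditional on all EWCs with tops before the round, and the bounds are uniform.

*Doubling.* A *seed* is a constraint of the first window that tops a gang of $\mathbf A$ with both negative entries in $H$. By (18), for large $n$, the constraints of that window are seeds independently, each with probability at least $p\ell^2/10$. By Chebyshev's inequality, there are at least $1+p\ell^3/20$ seeds with probability $1-o(1)$.

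In that case, grow a set from the seeds through the corridor and the last window. A constraint joins if it has an arc to a member. By lemma 3, each constraint of the last window fails to join with probability at most

(20) $\dfrac{20\,e^{-rt}}{rp\ell^3}\le\dfrac{20\,c^{-1-\varepsilon}}{\varepsilon\ln c\cdot p\ell^2}=o(1)$.

By Markov's inequality, at least half of that window joins with probability $1-o(1)$. The round is then *successful*, and those constraints form the new $H$. In a successful round, $\min_H\psi$ at least doubles.

*Keeping the bound.* Also grow a set from $H$ itself through the corridor and the last window. Since $r(\ell/2-1)\ge1$ for large $n$, lemma 3 bounds each failure probability in the last window by $c^{-1-\varepsilon}$. So fewer than half of that window join with probability at most $2c^{-1-\varepsilon}$. If that happens, abandon the construction. By (19), w.h.p. it never happens.

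In an unsuccessful round, this second set supplies the new $H$, and $\min_H\psi$ does not decrease.

The expected number of unsuccessful rounds is $o(R)$. So w.h.p. $(1-o(1))R$ rounds succeed. This gives (17), because $1/(1+3\varepsilon)>1-3\varepsilon$. □

### C.4. Proof of theorem 3

*Claim (I).* Adding EWCs cannot decrease $N_+$. So I may increase $c$ to a constant multiple of $\ln n\ln\ln n$. Lemma 1 then gives $\ln N_+=O(\ln n)$.

*Claim (II).* The hypothesis implies $\ln n=o(c/\ln c)$, so lemma 1 gives the upper bound.

For the lower bound, fix an integer $K\ge4$. Put $\varepsilon=1/K$ and $b_s=\lceil sn/K\rceil$. The gap $g$ of lemma 4 is $o(n)$. For each $s=1,\dots,K-1$, divide the segment $(b_s,b_{s+1}]$ into four consecutive parts:

- a gap of length $g$;
- an interval $I_s$ of length $\lceil\varepsilon^2n\rceil$;
- a second gap of length $g$;
- the remainder $J_s$, of length $(\varepsilon-\varepsilon^2-o(1))n$.

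W.h.p. the conclusion of lemma 4 holds. So does that of lemma 5, with base $b_s$, for each $I_s$ with firm arcs and each $J_s$ with loose arcs. W.h.p. $\mathbf A$ also contains a gang with top at most $b_1$.

Let $\boldsymbol\theta$ be any non-negative solution, and put $M_s=\max_{j\le b_s}\theta_j$. Then $M_1\ge1$.

By lemma 4, $\theta_i\ge M_s$ throughout $I_s$. By lemma 5 with $\psi=\theta$, some weight in $I_s$ is at least $2^{\Omega(c/\ln c)}M_s\ge(n+1)M_s$. By lemma 4 again, every weight in $J_s$ is at least $(n+1)M_s$.

This head start pays for the losses along loose arcs. On $J_s$, define

(21) $\psi_i=\theta_i-(n-i)M_s\ \ge\ M_s$.

A loose arc gives $\psi_i-\psi_j\ge-M_s+(i-j)M_s\ge0$. A gang gives $\psi_i-\psi_j-\psi_k\ge(n+i-j-k)M_s\ge0$. So lemma 5 applies to $\psi$. Since $\theta_i\ge\psi_i$,

(22) $\log_2\dfrac{M_{s+1}}{M_s}\ \ge\ (1-3\varepsilon)\,\dfrac{2pb_s|J_s|}{\ln c}$.

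Now $\sum_{s=1}^{K-1}2pb_s|J_s|=((1-\varepsilon)^2-o(1))\,pn^2$. Summing (22) therefore gives

(23) $\log_2N_+\ \ge\ \big((1-3\varepsilon)(1-\varepsilon)^2-o(1)\big)\,\dfrac{2c}{\ln c}$.

Since $K$ was arbitrary, $N_+=4^{(1+o(1))c/\ln c}$ w.h.p. Theorem 1 gives (5).

*Claim (III).* For $c\le n^{2/3}$, the upper bound follows from lemmas 1 and 2. For larger $c$ we have $m^{1/3}\le c^{5/6}=o(c/\ln c)$, so lemma 2 suffices.

For the lower bound, take $g$ from lemma 4 with $\varepsilon=1/2$. Divide the constraints above $\lceil n/2\rceil$ into blocks of length $h=\max\{g,3,\lceil p^{-1/3}\rceil\}$. Since $\ln c=\Theta(\ln n)$, the number of blocks is $\Omega(\min\{c/\ln c,m^{1/3}\})$.

The blocks contain gangs of $\mathbf A$ independently, each with probability at least $1-e^{-p\binom h3}\ge1-e^{-1/27}$. So w.h.p. a constant fraction of the even-numbered blocks contain one. W.h.p. the lower half contains one too, which forces a weight of at least 1 there.

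Take any non-negative solution. By lemma 4, each weight in an even-numbered block is at least every weight below the preceding block. If the block contains a gang, the top of that gang is at least twice the largest such weight. The running maximum thus doubles $\Omega(\min\{c/\ln c,m^{1/3}\})$ times. Theorem 1 gives (6). □

### C.5. Proof of theorem 4

Equal positive weights always choose the candidate that violates the lone constraint over the candidate that violates the pair. A ranking agrees only if, in every sampled tableau, the lone constraint is not the highest of the three.

For a fixed ranking, this requires $\binom n3$ particular tableaux to be absent. That has probability at most $e^{-m/3}\le n^{-n}$. So some ranking generates this HG language with probability at most $n!/n^n\to0$. □

## References

Amit, Daniel J., K. Y. Michael Wong, and Colin Campbell. 1989. Perceptron learning with sign-constrained weights. *Journal of Physics A* 22.

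Barak, Amnon B., and Paul Erdős. 1984. On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM Journal on Algebraic and Discrete Methods* 5.

Baum, Eric B. 1990. The Perceptron algorithm is fast for nonmalicious distributions. *Neural Computation* 2.

Blum, Avrim, and John Dunagan. 2002. Smoothed analysis of the Perceptron algorithm for linear programming. In *Proceedings of SODA 2002*.

Boersma, Paul, and Joe Pater. 2016. Convergence properties of a gradual learning algorithm for Harmonic Grammar. In *Harmonic Grammar and Harmonic Serialism*. Equinox.

Håstad, Johan. 1994. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics* 7.

Legendre, Géraldine, Antonella Sorace, and Paul Smolensky. 2006. The Optimality Theory–Harmonic Grammar connection. In *The Harmonic Mind*, vol. 2. MIT Press.

Long, Philip M., and Rocco A. Servedio. 2014. On the weight of halfspaces over Hamming balls. *SIAM Journal on Discrete Mathematics* 28.

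Magri, Giorgio. Ms. Error-driven learning in Harmonic Grammar. Rutgers Optimality Archive.

Magri, Giorgio. 2015. How to keep the HG weights non-negative: the truncated Perceptron reweighing rule. *Journal of Language Modelling* 3.

Magri, Giorgio. 2016. Error-driven learning in Optimality Theory and Harmonic Grammar: a comparison. *Phonology* 33.

Minsky, Marvin, and Seymour Papert. 1969. *Perceptrons*. MIT Press.

Novikoff, Albert B. J. 1962. On convergence proofs on Perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata* XII.

Pater, Joe. 2009. Weighted constraints in generative linguistics. *Cognitive Science* 33.

Prince, Alan, and Paul Smolensky. 2004. *Optimality Theory: Constraint interaction in generative grammar*. Blackwell.

Simon, Klaus, Davide Crippa, and Fabian Collenberg. 1993. On the distribution of the transitive closure in a random acyclic digraph. In *Proceedings of ESA 1993*.

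Tesar, Bruce, and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29.
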